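\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper, total={6.3in, 9.2in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\D}[2]{\mathbb{D}\left({#1}\,\|\,{#2}\right)}

\begin{document}

\title{Minimax Relative Entropy Rates and Picard's Iteration for Scalar Stochastic Differential Equations with Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider scalar stochastic differential equations with additive noise whose drift depends on the past of the solution and on a message with bounded second moment, under Lipschitz and linear growth conditions. Among all randomized schemes that are given the message and evaluate the corresponding drift along $N$ paths in each of $n$ rounds, we show that the least worst-case relative entropy to the law of the solution is $(n\log 2N)^{-2n}$, up to a factor $e^{O(n)}$ uniform in $N$. In particular, Picard's iteration is optimal up to such a factor for every fixed $N$. A peak power constraint, as used for Gaussian channels with feedback, destroys this optimality. Picard's iteration keeps its worst-case rate, but we construct a scheme that reaches relative entropy $\varepsilon$ with $O(\alpha(1/\varepsilon))$ evaluations on every run, where $\alpha$ is the inverse Ackermann function. Only evaluations along whole paths are counted; all other computation is free.
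\end{abstract}

\section{Introduction}

Fix $T>0$, write $C[0,T]$ for the continuous real paths on $[0,T]$, and put $\|\psi\|_t=\sup_{s\le t}|\psi(s)|$. We study the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dY(t)=f(t,\xi,Y)\,dt+dW(t),\qquad 0\le t\le T,\qquad Y(0)=0.
\end{equation}
Here $W$ is a standard Brownian motion, and the \emph{message} $\xi$ is a random element of $C[0,T]$ independent of $W$. The functional $f$ is measurable and \emph{non-anticipative}: $f(t,\varphi,\psi)$ depends on the two paths only up to time $t$. Fix $K>0$ and $L\ge1$. We call $(f,\xi)$ \emph{admissible} if $\E\|\xi\|_T^2\le1$ and the following hold for all arguments:
\begin{enumerate}
\item[\textbf{(L)}] (Uniform Lipschitz) $|f(t,\varphi,\psi)-f(t,\varphi,\tilde\psi)|^2\le K\|\psi-\tilde\psi\|_t^2$.
\item[\textbf{(G)}] (Linear Growth) $|f(t,\varphi,\psi)|^2\le L(1+\|\varphi\|_t^2+\|\psi\|_t^2)$.
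\end{enumerate}
Up to normalization, these are the hypotheses of Ng and Han~\cite{NH} for a unit diffusion coefficient. For Picard's iteration
\begin{equation}\label{picard}
Y^{(0)}\equiv0,\qquad Y^{(n)}(t)=\int_0^tf(s,\xi,Y^{(n-1)})\,ds+W(t),
\end{equation}
they bound the relative entropy $\D{\mu_{Y^{(n)}}}{\mu_Y}$ between the laws of $Y^{(n)}$ and $Y$ by $(n!)^{-1/2}e^{O(n)}$. The classical pathwise estimate improves this to $(n!)^{-2}e^{O(n)}$ (Proposition~\ref{prop_picard}). We ask how much further one can go by any method with the same access to $f$.

\begin{definition}\label{def_scheme}
An \emph{$(n,N)$-scheme} is given $\xi$ and an independent random seed, which may contain Brownian paths. In each of $n$ rounds, it chooses at most $N$ paths $\psi\in C[0,T]$, called \emph{queries}, and receives the functions $t\mapsto f(t,\xi,\psi)$. It then outputs a path $Z$. The queries and the output are measurable functions of $\xi$, the seed and the answers from the completed rounds.
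\end{definition}

A scheme need not be causal in time, and its computation is unrestricted. The iterate $Y^{(n)}$ is the output of an $(n,1)$-scheme. Our main result is the following pair of bounds.

\begin{theorem}\label{thm1}
Let $n,N\ge1$ and $k=\lceil\log_2(2N)\rceil$.
\begin{enumerate}
\item[1)] For every $(n,N)$-scheme, there is an admissible pair $(f,\xi)$ such that
$$\D{\mu_Z}{\mu_Y}\gtrsim_{K,T}\left(\frac{\sqrt K\,T}{20\,nk}\right)^{2n}.$$
The law of $\xi$ depends only on $n,N,K,T$, so it may be known to the scheme.
\item[2)] There is an $(n,N)$-scheme such that, for every admissible pair $(f,\xi)$,
$$\D{\mu_Z}{\mu_Y}\le\D{\mu_{\xi,Z}}{\mu_{\xi,Y}}\lesssim_{K,L,T}\left(\frac{350\sqrt K\,T}{nk}\right)^{2n}.$$
\end{enumerate}
\end{theorem}

Picard's iteration underlies several parallel samplers~\cite{ACV,ZS}. The closest results we know are lower bounds on the number of rounds for log-concave targets~\cite{ZWS,Dogariu} and for diffusion sampling with approximate scores~\cite{KW}. They concern pointwise oracles, in a dimension that grows with the number of rounds. Our proof of 1) shares with them the device of releasing one block of hidden information per round, which is familiar from parallel optimization~\cite{Nem}. Here the equation is scalar and the blocks occupy successive time intervals. Hiding $k$ bits in an interval of length about $T/n$ reduces the drift available in the next interval by a factor of order $nk$, and 2) shows that this loss is the right one.

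Let $\mathcal R(n,N)$ be the infimum over $(n,N)$-schemes of the supremum of $\D{\mu_Z}{\mu_Y}$ over admissible pairs. Theorem~\ref{thm1}, Proposition~\ref{prop_picard} and Stirling's formula give the following.

\begin{corollary}
For every fixed $N$, we have $\mathcal R(n,N)=(n!)^{-2}e^{O(n)}$, and Picard's iteration attains this rate. For every fixed $\gamma>0$, we have $\mathcal R(n,\lceil e^{n^\gamma}\rceil)=(n!)^{-2-2\gamma}e^{O(n)}$.
\end{corollary}

Equation (\ref{sde}) also describes a Gaussian channel with feedback, for which~\cite{NH} considers a peak power constraint. This constraint changes the worst-case rate of Picard's iteration by at most a factor $e^{O(n)}$, but it changes the optimal rate completely. In Theorem~\ref{thm2}, we construct schemes with a fixed number of queries per round whose error decays, as a function of the number of rounds, faster than the reciprocal of any positive primitive recursive function.

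The restriction to additive noise is necessary. In the next statement, the answer to a query $\psi$ is the function $t\mapsto g(t,\psi(t))$.

\begin{proposition}\label{prop_sing}
There is a random $1$-Lipschitz function $g:[0,T]\times\mathbb R\to[1,2]$ with the following property. For all $n,N$, every $(n,N)$-scheme and almost every realization of $g$, the law of the output is singular with respect to the law of the solution of $dY(t)=g(t,Y(t))\,dW(t)$, $Y(0)=0$.
\end{proposition}

This applies to the Picard iterates. Thus \cite[Theorem 1.1]{NH}, which allows a state-dependent $g$, does not hold in that generality: its reduction to $g\equiv1$ fails because of the classical quadratic variation obstruction. We use no result of~\cite{NH} below.

Section~\ref{sec_prelim} collects notation and basic estimates. Section~\ref{sec_main} proves Theorem~\ref{thm1}, and Section~\ref{sec_app} treats the peak power constraint. The appendices contain the remaining proofs, including that of Proposition~\ref{prop_sing}.

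\section{Preliminaries}\label{sec_prelim}

\subsection{Notations}

We put $\lambda=\sqrt K$. The law of $X$ is $\mu_X$. The relative entropy $\D{\mu}{\nu}$ is $\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $\infty$ otherwise. The norms of $L^2[0,T]$ and $L^\infty[0,T]$ are $|\cdot|_2$ and $|\cdot|_\infty$, and $\int u$ denotes the path $t\mapsto\int_0^tu(s)\,ds$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on their subscripts, and $e^{O(n)}$ is a factor between $C^{-n}$ and $C^n$. The peak power constraint of~\cite{NH}, with a constant $M>0$, is:
\begin{enumerate}
\item[\textbf{(B)}] (Uniform Boundedness) $\int_0^Tf^2(t,\varphi,\psi)\,dt\le M$ for all $\varphi,\psi\in C[0,T]$.
\end{enumerate}

\subsection{Relative Entropy and Shifts of Brownian Motion}

The following facts are standard.

\begin{lemma}\label{lem_shift}
\begin{enumerate}
\item[1)] Assume \textup{(\textbf{L})} and either \textup{(\textbf{G})} or \textup{(\textbf{B})}. Let $Z=W+\int a$, where, given $\xi$, the process $a$ is progressively measurable for the filtration of $W$. Then
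$$\D{\mu_Z}{\mu_Y}\le\D{\mu_{\xi,Z}}{\mu_{\xi,Y}}\le\tfrac12\E\,|a-f(\cdot,\xi,Z)|_2^2.$$
\item[2)] Let $v(w)=v(\cdot,w)$ be a non-anticipative functional that satisfies \textup{(\textbf{L})} with some constant, and suppose $\sup_w|v(w)|_2<\infty$. Then $\Phi(w)=w+\int v(w)$ is a bijection, and $X=\Phi(W)$ has a density $r$ with respect to $\mu_W$, given by
$$\log r(X)=\int_0^Tv(t,W)\,dX(t)-\tfrac12|v(W)|_2^2.$$
In particular, $\D{\mu_X}{\mu_W}=\frac12\E|v(W)|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For all paths $x,w$, the equation $y=w+\int f(\cdot,x,y)$ has a unique solution $\Gamma(x,w)$. The map $\Gamma$ is measurable and is a bijection in $w$. We have $Y=\Gamma(\xi,W)$ and $Z=\Gamma(\xi,W+\int u)$ with $u=a-f(\cdot,\xi,Z)$. Conditioning on $\xi$, we obtain 1) from data processing and F\"ollmer's inequality $\D{\mu_{W+\int u}}{\mu_W}\le\frac12\E|u|_2^2$ for adapted $u$; see~\cite{Lehec}.

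For 2), the equation $w=\psi-\int v(w)$ has a unique solution for each $\psi$. By Girsanov's theorem, $X$ is a Brownian motion once $\p$ is weighted by $\exp(-\int_0^Tv\,dW-\frac12|v|_2^2)$. This weight is a function of $X$, so its reciprocal is $r(X)$.
\end{proof}

\subsection{The Rate of Picard's Iteration}

The worst-case rate of (\ref{picard}) is $(n!)^{-2}e^{O(n)}$, with or without (\textbf{B}). The proof is in Appendix~\ref{app_picard}.

\begin{proposition}\label{prop_picard}
For every admissible pair and all $n\ge1$,
$$\D{\mu_{Y^{(n)}}}{\mu_Y}\lesssim_{K,L,T}\frac{(\lambda T)^{2n-2}}{((n-1)!)^2}.$$
For every $M>0$, there is an $f$ satisfying \textup{(\textbf{L})}, \textup{(\textbf{G})} and \textup{(\textbf{B})}, and not depending on the message, such that $\D{\mu_{Y^{(n)}}}{\mu_Y}\gtrsim_{K,T,M}(\lambda T/2)^{2n}/(n!)^2$ for all $n\ge1$.
\end{proposition}

\section{Proof of Theorem~\ref{thm1}}\label{sec_main}

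\subsection{A Family of Drifts}

Let $h=T/(2nk)$. Divide $[0,T/2)$ into $n$ consecutive \emph{stages}, each made of $k$ \emph{cells} of length $h$. Stage $n+1$ consists of the single cell $I_*=[T/2,T]$. A \emph{key} $\theta$ assigns a sign $\theta_I$ to each cell $I$. Write $\Delta_I\psi$ for the increment of $\psi$ over $I$. We say that $\psi$ \emph{matches} a stage if $\theta_I\Delta_I\psi>0$ for all its cells. Set
$$\rho=\min\{1,\lambda h/4\},\qquad b=1+\sqrt{2T(n+3)},\qquad a_j=(1+\lambda+8/T)\,b\,\rho^{\,j-n-1}$$
for $1\le j\le n+1$. Then $a_1\ge\dots\ge a_{n+1}\ge1$. Since $a_{n+1}T/2\ge4b$ and $a_nh\ge4a_{n+1}/\lambda\ge4b$, we have
\begin{equation}\label{amp}
a_j|I|\ge4b\quad\text{for every cell $I$ of stage $j$}.
\end{equation}

Let $p=a_1^{-2}$. The message is the constant path $a_1$ with probability $p$ and the zero path otherwise, so $\E\|\xi\|_T^2=1$. For $t$ in a cell $I$ of stage $j$, define
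\begin{equation}\label{hard}
f_\theta(t,\varphi,\psi)=\min\left\{1,\frac{|\varphi(0)|}{a_1}\right\}\,\theta_I\,\min\left\{a_j,\ \frac\lambda2\min_{I'}(\theta_{I'}\Delta_{I'}\psi)^+\right\},
\end{equation}
where $I'$ ranges over the cells of the earlier stages and an empty minimum is $+\infty$. This functional is non-anticipative. It satisfies (\textbf{L}) because increments are $2$-Lipschitz, and (\textbf{G}) because $|f_\theta|\le|\varphi(0)|$. If $\psi$ fails to match stage $j$, then $f_\theta(\cdot,\varphi,\psi)$ vanishes on all later stages.

\subsection{Proof of 1)}

We distinguish $Z$ from $Y$ by a test function. If $\psi$ matches stages $1,\dots,n$ and $|\psi(h)-\psi(0)|\ge a_1h/2$, let $\phi_\theta(\psi)=\operatorname{sgn}(\theta_{I_*}\Delta_{I_*}\psi)$. Otherwise let $\phi_\theta(\psi)=0$.

\paragraph{Step 1.} We show that, for every key and with $V=1+4/T$,
\begin{equation}\label{target}
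\E\phi_\theta(Y)\ge p(1-2^{-n-2}),\qquad \E\phi_\theta^2(Y)\le pV.
\end{equation}
Suppose that $\xi\equiv a_1$ and $\|W\|_T\le b$. We claim that the drift of $Y$ is $\theta_Ia_j$ on each cell $I$ of stage $j$. This is clear for $j=1$. Whenever it holds for stage $j$, (\ref{amp}) gives
$$\theta_I\Delta_IY\ge a_j|I|-2b\ge a_j|I|/2$$
on that stage. So if it holds up to stage $j\le n$, the second entry of the last pair of braces in (\ref{hard}) is at least $\lambda a_jh/4\ge a_{j+1}$ on stage $j+1$. The claim follows by induction, and it gives $\phi_\theta(Y)=1$. Moreover,
$$\p(\|W\|_T>b)\le2e^{-b^2/(2T)}\le2e^{-n-3}\le2^{-n-3}.$$

If $\xi\equiv0$, then $Y=W$, and $\E\phi_\theta(W)=0$ by symmetry. The signs of the increments of $W$ are independent of each other and of $|W(h)|$. Chebyshev's inequality therefore gives
$$\E\phi_\theta^2(W)\le2^{-nk}\frac4{a_1^2h}=\frac{8p\,nk\,2^{-nk}}T\le\frac{4p}T.$$
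Combining the two cases proves (\ref{target}).

\paragraph{Step 2.} Fix a scheme, and draw $\theta$ uniformly and independently of everything else. We show that
\begin{equation}\label{scheme}
\E\phi_\theta(Z)\le p(1-2^{-n}).
\end{equation}
If $\xi\equiv0$, all answers vanish. Then $Z$ is independent of $\theta$, and $\phi_\theta(Z)$ has mean zero.

Now condition on $\xi\equiv a_1$. Consider an auxiliary run with the same seed, in which the answers of round $j$ are replaced by zero after stage $j$. These answers involve only the signs of the first $j$ stages. Hence the queries of round $j$ in this run are determined by the seed and the signs of the first $j-1$ stages. Given these, the probability that none of the queries matches stage $j$ is at least $1-N2^{-k}\ge1/2$.

Let $E$ be the event that this happens in all $n$ rounds, so that $\p(E)\ge2^{-n}$. On $E$ the replacement changes no answer, and the two runs coincide. Neither $E$ nor the auxiliary output depends on $\theta_{I_*}$, and reversing $\theta_{I_*}$ reverses the sign of $\phi_\theta$. Therefore $\E[\phi_\theta(Z)\mathbf 1_E]=0$. As $|\phi_\theta|\le1$, (\ref{scheme}) follows.

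\paragraph{Step 3.} By (\ref{target}) and (\ref{scheme}), some fixed key satisfies $\E\phi_\theta(Y)-\E\phi_\theta(Z)\ge p2^{-n-1}$. Take $s=2^{-n-2}/V$. The variational inequality for relative entropy, together with $e^x\le1+x+x^2$ for $|x|\le1$, yields
$$\D{\mu_Z}{\mu_Y}\ge-s\,\E\phi_\theta(Z)-\log\E e^{-s\phi_\theta(Y)}\ge sp2^{-n-1}-s^2pV=\frac{p\,4^{-n}}{16V}.$$
Here $p=\rho^{2n}/a_{n+1}^2$ and $a_{n+1}^2\lesssim_{K,T}n$. Since $(x/n)^n\le e^x$ for $x>0$, we have $\rho^{2n}\ge e^{-\lambda T/4}(\lambda T/(8nk))^{2n}$ even when $\rho=1$. Thus
$$\D{\mu_Z}{\mu_Y}\gtrsim_{K,T}\frac1n\left(\frac{\lambda T}{16nk}\right)^{2n}\ge\left(\frac{\lambda T}{20nk}\right)^{2n},$$
which proves 1).

\begin{remark}
For the joint laws, the same lower bound holds even if the scheme may evaluate $f$ at messages of its own choice. Indeed, every such answer is a known multiple of the answer at the message $a_1$. The proof with $p$ replaced by $1$ then bounds the relative entropy conditional on $\xi\equiv a_1$ from below by $4^{-n}/(16V)$.
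\end{remark}

\subsection{Proof of 2)}

We need a version of the classical net for Lipschitz functions~\cite{KT} that works on all time scales at once. It is proved in Appendix~\ref{app_net}.

\begin{lemma}\label{lem_net}
There is a set $\mathcal Q$ of at most $N$ continuous functions on $[0,\infty)$ such that, for every $1$-Lipschitz function $v$ with $v(0)=0$ and every $s\ge0$,
$$\min_{q\in\mathcal Q}\|v-q\|_s\le32s/k.$$
\end{lemma}

The scheme uses $W$ as its seed. Put $\beta=2\lambda+n/T$ and $\delta=128\lambda/(\beta k)$, and define
$$U(t)=\sqrt L\,(1+\|\xi\|_T+\|W\|_t)\,e^{\beta t},\qquad s(t)=\int_0^tU(t')\,dt'\le U(t)/\beta.$$
After $j$ rounds, the scheme will hold a process $Z_j=W+\int u_j$, adapted to $W$ given $\xi$, such that
\begin{equation}\label{inv}
|u_j(t)-f(t,\xi,Y)|\le\delta^jU(t),\qquad0\le t\le T.
\end{equation}
Start with $u_0=0$. Since $|f(t,\xi,Y)|\le|f(t,\xi,W)|+\lambda\int_0^t|f(t',\xi,Y)|\,dt'$, condition (\textbf{G}) and Gronwall's inequality give (\ref{inv}) for $j=0$.

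In round $j+1$, query the paths $\psi_q=Z_j+\delta^j\,q\circ s$ for $q\in\mathcal Q$. By (\ref{inv}), $Y-Z_j=\delta^j\,v\circ s$ for some $1$-Lipschitz $v$ with $v(0)=0$. Lemma~\ref{lem_net} gives
\begin{equation}\label{near}
\min_q\|Y-\psi_q\|_t\le\frac{32\,\delta^jU(t)}{\beta k}\quad\text{for every }t.
\end{equation}
From the answers, form the Lipschitz extension~\cite{McShane}
$$\hat f(t,\psi)=\min_q\big\{f(t,\xi,\psi_q)+\lambda\|\psi-\psi_q\|_t\big\}.$$
It satisfies (\textbf{L}), and $0\le\hat f(t,\psi)-f(t,\xi,\psi)\le2\lambda\min_q\|\psi-\psi_q\|_t$. Let $Z_{j+1}$ solve $Z_{j+1}=W+\int\hat f(\cdot,Z_{j+1})$, and let $u_{j+1}=\hat f(\cdot,Z_{j+1})$. This requires no further query and preserves adaptedness.

The error $e(t)=|u_{j+1}(t)-f(t,\xi,Y)|$ is bounded on each sample path, and (\ref{near}) gives
$$e(t)\le\lambda\int_0^te(t')\,dt'+\tfrac12\delta^{j+1}U(t).$$
Since $\lambda s(t)\le U(t)/2$, we get $\sup(e/U)\le\frac12\sup(e/U)+\frac12\delta^{j+1}$. This is (\ref{inv}) for $j+1$.

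The output is $Z=Z_n$. By (\ref{inv}) and (\textbf{L}), $|u_n(t)-f(t,\xi,Z)|\le\frac32\delta^nU(t)$. Lemma~\ref{lem_shift} now gives
$$\D{\mu_{\xi,Z}}{\mu_{\xi,Y}}\le\tfrac98\delta^{2n}\,\E|U|_2^2\lesssim_{K,L,T}\delta^{2n}\exp(2n)\le\left(\frac{350\lambda T}{nk}\right)^{2n},$$
which proves 2).

\section{Application in Information Theory}\label{sec_app}

When (\ref{sde}) is read as a Gaussian channel with feedback, $f(t,\xi,Y)$ is the input, and a scheme simulates the output for a given message. Admissibility bounds only the average input energy, and our lower bound used a rare message of very high energy. Condition (\textbf{B}) excludes such messages.

Define a version of the Ackermann hierarchy and its inverse by
$$A_0(j)=2j,\qquad A_d(j)=A_{d-1}^{(j)}(2j),\qquad\alpha(y)=\min\{d\ge1:A_d(3)\ge y\},$$
where the superscript denotes $j$-fold composition. Each $A_d$ is increasing and takes even values. The function $A_1$ grows exponentially, $A_2$ grows like a tower, and $d\mapsto A_d(3)$ eventually exceeds every primitive recursive function.

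\begin{theorem}\label{thm2}
There is an $N_0$, depending only on $K,T,M$, with the following property. For every $d\ge1$, there is a $(d+3,N_0)$-scheme such that, for every $f$ satisfying \textup{(\textbf{L})} and \textup{(\textbf{B})} and every message $\xi$,
$$\D{\mu_Z}{\mu_Y}\le\D{\mu_{\xi,Z}}{\mu_{\xi,Y}}\lesssim_{K,T,M}2^{-A_d(3)/3}.$$
Hence, for fixed $K,T,M$, relative entropy at most $\varepsilon$ is achieved with $O(\alpha(1/\varepsilon))$ queries on every run.
\end{theorem}

For comparison, Picard's iteration needs order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ queries on the example in Proposition~\ref{prop_picard}. Rejection sampling for diffusions goes back to Beskos and Roberts~\cite{BR}; see~\cite{CCRZ,BJL} for recent developments. Those works treat Markovian coefficients and need only point evaluations. An ordinary rejection sampler uses a random number of trials, and cutting it off leaves a failure probability that decays only exponentially in that number. We avoid this loss by making the importance weights bounded, and then compensating exactly for the event that all trials fail.

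In the rest of this section, implied constants depend only on $K,T,M$, and never on $d$. We condition on $\xi=x$, and all paths start at $0$.

\subsection{Some Useful Estimates}

The \emph{level-$l$ grid} divides $[0,T]$ into cells of length $h_l=2^{-l}T$. Let $P_lu$ be the step function formed by the cell averages of $u$. Let $Q_lu$ be $P_lu$ delayed by one cell, with value $0$ on the first cell, and let $Q_\infty=\Id$. For an interval of levels $J=[l,l']$ with $l<l'\le\infty$, put $Q_J=Q_{l'}-Q_l$. This operator has norm at most $2$ on $L^2$ and on $L^\infty$. The value $(\int Q_lu)(t)$ is a convex combination of values of $\int u$ at times within $2h_l$ of $t$. Therefore
\begin{equation}\label{e1}
\Big\|\int Q_Ju\Big\|_T\le4h_l|u|_\infty.
\end{equation}

Let $H(\psi)=\sup_{s\ne t}|\psi(t)-\psi(s)|/|t-s|^{1/3}$. Define $\langle u,\psi\rangle=\lim_{l}\int_0^TP_lu\,d\psi$ whenever the limit exists. For a level-$l$ step function $u$,
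\begin{equation}\label{e2}
|\langle u,\psi\rangle|\le h_l^{-2/3}H(\psi)\int_0^T|u(t)|\,dt\lesssim2^{2l/3}H(\psi)\,|u|_2.
\end{equation}

Let $\psi^{[i]}(t)$ be the linear interpolation of $\psi$ on the level-$i$ grid, evaluated at $(t-h_i)^+$. Then $\|\psi^{[i]}-\psi\|_T\le(2h_i)^{1/3}H(\psi)$. Put $m=A_d(3)/2$ and
$$G_j(\psi)=f\big(\cdot,x,\psi^{[\min(\lfloor j/2\rfloor,m)]}\big),\qquad F(\psi)=G_\infty(\psi)=f(\cdot,x,\psi^{[m]}).$$
Each $G_j$ costs one query, is non-anticipative, and satisfies (\textbf{L}) and (\textbf{B}). It depends only on the values of $\psi$ on the level-$\lfloor j/2\rfloor$ grid, and $G_j=F$ for $j\ge2m$. By (\textbf{B}) and (\textbf{L}), for $j\le l\le\infty$,
\begin{equation}\label{e3}
|(G_l-G_j)(\psi)|_2^2\lesssim|(G_l-G_j)(\psi)|_\infty\lesssim2^{-j/6}H(\psi).
\end{equation}

Suppose $u\in L^2$ is a function of the level-$m$ values of $\psi$. Under $\mu_W$ and given these values, the integrals $\int_0^TP_lu\,d\psi$, $l\ge m$, form an $L^2$-bounded martingale. So the countably many pairings used below exist outside a $\mu_W$-null set, which we ignore. On each level-$m$ cell, $F(\psi)$ is determined at the left endpoint. Hence $P_lF$ is adapted for $l\ge m$, and $S(\psi)=\langle F(\psi),\psi\rangle$ is the It\^o integral. By Girsanov's theorem, the solution of $X=W+\int F(X)$ has density
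$$\Lambda(\psi)=\exp\big(S(\psi)-\tfrac12|F(\psi)|_2^2\big)$$
with respect to $\mu_W$. Also $H(X)\le H(W)+M^{1/2}T^{1/6}$. Letting the message be random again, we obtain from Lemma~\ref{lem_shift} that
\begin{equation}\label{disc}
\D{\mu_{\xi,X}}{\mu_{\xi,Y}}\le\tfrac12KT\,\E\|X^{[m]}-X\|_T^2\lesssim2^{-2m/3}=2^{-A_d(3)/3}.
\end{equation}
It remains to sample exactly from $\mu^*=\Lambda\mu_W$ for each $x$.

\subsection{Bounded Importance Weights}

\begin{lemma}\label{lem_weights}
There is an $R\ge1$, depending only on $K,T,M$, such that $d+3$ rounds of at most two queries suffice to generate a path $\psi$, the value $\Lambda(\psi)$ and a weight $\omega\ge0$ with the following properties:
$$\E[\omega\,\phi(\psi)]=\int\phi\,d\mu_W\ \text{ for all measurable }\phi\ge0,\qquad\omega\max\{\Lambda(\psi),\Lambda(\psi)^{-1}\}\le R\ \text{ a.s.}$$
\end{lemma}

We draw from a mixture of changes of measure, called \emph{tilts}. For any path on which $|S|$ is large, a short search finds a tilt that makes this path much more likely. The recursive division of intervals used in the search resembles the one behind inverse Ackermann bounds for range queries~\cite{Yao}.

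\begin{proof}
\textbf{Step 1.} We describe three kinds of tilts, each with a positive density $r$ with respect to $\mu_W$.

By Fernique's theorem, $\E e^{\kappa H(W)^2}<\infty$ for some $\kappa=\kappa(T)>0$. The \emph{H\"older tilt} has $r(\psi)=e^{\kappa H(\psi)^2}/\E e^{\kappa H(W)^2}$ and needs no query.

The other two kinds are laws of $\Phi(W)$, where $\Phi(w)=w+\int v(w)$. In a \emph{Picard tilt}, $v$ is as in 2) of Lemma~\ref{lem_shift} and is a step function on a fixed grid. In a \emph{bridge tilt}, there is a level $i$ such that $v(w)$ depends only on the level-$i$ values of $w$ and $P_iv(w)=0$. Then $\Phi$ preserves those values, so $v\circ\Phi=v$ and $\Phi$ is a bijection. For both kinds,
\begin{equation}\label{dens}
\log r(\psi)=\langle v(w),\psi\rangle-\tfrac12|v(w)|_2^2,\qquad w=\Phi^{-1}(\psi).
\end{equation}
For a Picard tilt this is Lemma~\ref{lem_shift}. For a bridge tilt it is the Cameron--Martin formula, applied conditionally on the level-$i$ values.

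\medskip\noindent\textbf{Step 2.} We specify the mixture. A \emph{node of rank $e$} is an interval of levels $[j,A_e(j)]$, divided into \emph{pieces} as follows. Its \emph{short} pieces are $[l,l+1]$ for $j\le l<2j$. If $e\ge1$, it also has the $j$ \emph{long} pieces $[l,A_{e-1}(l)]$, where $l=A_{e-1}^{(i)}(2j)$ and $0\le i<j$. These are nodes of rank $e-1$.

Let $j_*\ge3$ be a large integer, depending only on $K,T,M$. For each $j_0\ge j_*$, put $\Theta=4^{j_0}$ and form a tree with root $[j_0,\infty]$. The root is also called a node. Its pieces are those of the rank-$d$ node $[j_0,A_d(j_0)]$, together with one more long piece $[A_d(j_0),\infty]$, which is not divided further. A node with left endpoint $j$ has at most $3j$ pieces. Distinct nodes of one tree have distinct left endpoints, because the long pieces of that node start at $2j$ or later.

To the root we attach the two bridge tilts
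\begin{equation}\label{t0}
v=\pm12(\Id-P_{j_0})G_{j_0}.
\end{equation}
For each node with left endpoint $j$, put $\eta=2^{j/15}$. For each of its pieces $J=[l,l']$, we attach to the node the two tilts
\begin{align}
v&=\pm\eta\,Q_J(F-G_j)&&\text{(Picard tilts), if $J$ is short},\label{t1}\\
v&=\pm\eta\,(\Id-P_{\lfloor l/2\rfloor})Q_J(G_l-G_j)&&\text{(bridge tilts), if $J$ is long}.\label{t2}
\end{align}
The delay in $Q_J$ makes (\ref{t1}) non-anticipative. For each of these tilts, one round of at most two queries gives both a sample $\psi=\Phi(W)$ and $r(\psi)$.

Give a tilt $\sigma$ attached to a node with left endpoint $j$ the probability $\pi_\sigma=\exp(-\Theta-j)$. These probabilities sum to at most $\sum_{j_0\ge3}\sum_{j\ge1}8j\exp(-4^{j_0}-j)<1/2$. The H\"older tilt receives the remaining probability. The labels $\sigma$ and their probabilities do not depend on $f$.

\medskip\noindent\textbf{Step 3.} We define a rule $\psi\mapsto\sigma(\psi)$ that uses at most $d+2$ queries and satisfies
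\begin{equation}\label{dom}
\pi_{\sigma(\psi)}\,r_{\sigma(\psi)}(\psi)\gtrsim\exp|S(\psi)|.
\end{equation}
From now on, $F,G_j,S,H$ are evaluated at $\psi$ unless indicated otherwise.

First query $F$, which gives $S$ and $\Lambda$. If $|S|\le\kappa H^2+4^{j_*}$, select the H\"older tilt; then (\ref{dom}) holds. Otherwise choose the tree for which $\Theta\le|S|<4\Theta$, and note that
\begin{equation}\label{hold}
H^2\lesssim\Theta.
\end{equation}
To obtain (\ref{dom}), it suffices to find in this tree a node, with left endpoint $j$, and an attached tilt such that
\begin{equation}\label{goal}
\log r(\psi)\ge5\Theta+j.
\end{equation}

Call an interval $I$ with left endpoint $j$ \emph{heavy} if $|\langle Q_I(F-G_j),\psi\rangle|\ge\Theta2^{-j/30}$. Query $G_{j_0}$. If the root is not heavy, select (\ref{t0}).

Otherwise start at the root and proceed as follows. At a heavy node $I$ with left endpoint $j$, we already know $F$ and $G_j$. Since $Q_I$ is the sum of $Q_J$ over the pieces, we find, without a new query, a first piece $J=[l,l']$ with
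\begin{equation}\label{piece}
\eta\,|\langle Q_J(F-G_j),\psi\rangle|\ge\frac{\Theta\,2^{j/30}}{3j}.
\end{equation}
If $J$ is short, select (\ref{t1}). If $J$ is long, query $G_l$. Then move to $J$ if it is heavy, and select (\ref{t2}) if it is not. In every case, choose the sign that makes $\langle v(\psi),\psi\rangle$ positive.

The additional piece of the root is never heavy, since there $l\ge2m$ and $G_l=F$. Each move lowers the rank, so at most $d$ long pieces are examined. The rule therefore stops after at most $d+2$ queries.

\medskip\noindent\textbf{Step 4.} We verify (\ref{goal}) in the three cases. Throughout, $j\ge j_0\ge j_*$. We take $j_*$ so large that every quantity shown below to be $\lesssim\Theta2^{-j/30}$ is at most $\Theta/4$, and that $2^{j/30}/(3j)\ge8+j$ and $4^j\ge72M+j$ for all $j\ge j_*$.

\emph{The root is not heavy.} Here $j=j_0$. Write
$$F=(\Id-P_j)G_j+\big[P_jG_j+Q_j(F-G_j)\big]+Q_{[j,\infty]}(F-G_j).$$
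The bracket is a level-$j$ step function with $L^2$ norm at most $3\sqrt M$. By (\ref{e2}) and (\ref{hold}), its pairing with $\psi$ is $\lesssim2^{2j/3}\Theta^{1/2}=\Theta2^{-j/3}$ in absolute value. The pairing of the last term is at most $\Theta2^{-j/30}$ in absolute value. Since $|S|\ge\Theta$, we get $|\langle(\Id-P_j)G_j,\psi\rangle|\ge\Theta/2$. By (\ref{dens}), $\log r(\psi)\ge6\Theta-72M$, which gives (\ref{goal}).

\emph{The piece is short.} Here $l\ge j$. By (\ref{e1}) and (\textbf{L}), the map $w\mapsto\int v(w)$ has Lipschitz constant $\lesssim\eta2^{-l}$ in the supremum norm. This is at most $1/2$ for large $j_*$. So $w=\Phi^{-1}(\psi)$ satisfies, by (\ref{e1}) and (\ref{e3}),
$$\|w-\psi\|_T\le2\Big\|\int v(\psi)\Big\|_T\lesssim\eta2^{-l}H.$$
Consequently $|v(w)-v(\psi)|_\infty\lesssim\eta^22^{-l}H$. This difference is a level-$(l+1)$ step function, so (\ref{e2}) gives
$$|\langle v(w)-v(\psi),\psi\rangle|\lesssim\eta^22^{-l/3}H^2\lesssim\Theta2^{-j/5}.$$
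By (\ref{e3}) and (\textbf{L}),
$$|v(w)|_2^2\lesssim\eta^2|(F-G_j)(w)|_\infty\lesssim\eta^2\big(2^{-j/6}+\eta2^{-l}\big)H\lesssim\Theta2^{-j/30}.$$
Together with (\ref{dens}) and (\ref{piece}), these bounds give $\log r(\psi)\ge(8+j)\Theta-\Theta$, and hence (\ref{goal}).

\emph{The piece is long and not heavy.} Here $l\ge2j$, so $\eta|\langle Q_J(F-G_l),\psi\rangle|\le\eta\Theta2^{-l/30}\le\Theta$. Put $u=Q_J(G_l-G_j)$ and $i=\lfloor l/2\rfloor$. By (\ref{piece}), $\eta|\langle u,\psi\rangle|\ge(7+j)\Theta$. By (\ref{e1}) and (\ref{e3}),
$$|P_iu|_\infty\le\frac2{h_i}\Big\|\int u\Big\|_T\lesssim2^{i-l}H.$$
Thus (\ref{e2}) gives
$$\eta|\langle P_iu,\psi\rangle|\lesssim\eta\,2^{5i/3-l}H^2\lesssim\eta\,2^{-l/6}\Theta\le\Theta2^{-j/30}.$$
Finally, $|v(\psi)|_2^2\lesssim\eta^22^{-j/6}H\lesssim\Theta2^{-j/30}$ by (\ref{e3}). Since $v(w)=v(\psi)$ for a bridge tilt, we get $\log r(\psi)\ge(7+j)\Theta-\Theta$, and hence (\ref{goal}).

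\medskip\noindent\textbf{Step 5.} Draw $\sigma$ with probabilities $\pi_\sigma$, draw $\psi$ from the tilt $\sigma$, run the rule on $\psi$, and put
$$\omega=\frac{\mathbf 1_{\{\sigma(\psi)=\sigma\}}}{\pi_\sigma\,r_\sigma(\psi)}.$$
This takes at most $d+3$ rounds. We have $\E[\omega\phi(\psi)]=\sum_\sigma\int_{\{\sigma(\cdot)=\sigma\}}\phi\,d\mu_W=\int\phi\,d\mu_W$. The bound on $\omega$ follows from (\ref{dom}) and $\Lambda^{\pm1}\le\exp(|S|+M/2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}

We use rejection trials whose failure probability is known, and subtract the law used after a failure from the target in advance. A similar idea appears in two-thinning~\cite{DFGR}.

The law used after a failure comes from Barker's rule~\cite{Barker}. Draw two independent Brownian paths and keep one of them with probability proportional to $\Lambda$. This costs two queries, and the resulting law $\nu$ satisfies
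$$\frac{d\nu}{d\mu_W}(\psi)=2\Lambda(\psi)\int\frac{\mu_W(d\psi')}{\Lambda(\psi)+\Lambda(\psi')}.$$
Let $\ell$ be the least integer such that $q:=(1-\frac1{2R})^\ell\le\frac1{2R}$. A \emph{trial} draws independent pairs $(\psi,\omega)$ and $(\psi',\omega')$ from Lemma~\ref{lem_weights}, and accepts $\psi$ with probability
$$\frac{\omega\Lambda(\psi)}{2R(1-q)}\left(1-\frac{2q\,\omega'}{\Lambda(\psi)+\Lambda(\psi')}\right).$$
Both factors lie in $[0,1]$, because $\omega\Lambda(\psi)\le R$, $\omega'/\Lambda(\psi')\le R$ and $q\le1/(2R)\le1/2$. Applying Lemma~\ref{lem_weights} to both pairs, we see that a trial accepts a path in a Borel set $E$ with probability
$$\frac{\mu^*(E)-q\nu(E)}{2R(1-q)}.$$
In particular, it accepts with probability exactly $1/(2R)$.

Run $\ell$ independent trials and output the first accepted path. If there is none, output an independent sample from $\nu$. The output law is
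$$(1-q)\,\frac{\mu^*-q\nu}{1-q}+q\nu=\mu^*.$$
All the samples can be drawn in parallel, in $d+3$ rounds of at most $N_0=4\ell+2$ queries. Thus $(\xi,Z)$ has the law of $(\xi,X)$, and (\ref{disc}) completes the proof. \qed

\begin{remark}
Theorem~\ref{thm2} shows how little information about $f$ is needed. It does not give a practical algorithm: $N_0$ is enormous, and the paths are processed on extremely fine grids. We prove no matching lower bound under (\textbf{B}), and we do not know whether a bounded number of queries can give an exact sample of $Y$.
\end{remark}

\section*{Appendices}
\appendix

\section{Proof of Proposition~\ref{prop_picard}}\label{app_picard}

Put $u=f(\cdot,\xi,Y^{(n-1)})-f(\cdot,\xi,Y^{(n)})$. By (\textbf{L}) and induction,
$$|u(t)|\le\lambda\|Y^{(n)}-Y^{(n-1)}\|_t\le\lambda\frac{(\lambda t)^{n-1}}{(n-1)!}\|Y^{(1)}\|_T.$$
Since $\E\|Y^{(1)}\|_T^2\lesssim_{L,T}1$, the upper bound follows from 1) of Lemma~\ref{lem_shift}.

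For the lower bound, let $c=\min\{1,\sqrt{M/T}\}$. Let $f$ vanish for $t<T/2$, and let it equal $\lambda\psi(t)$ truncated to $[-c,c]$ for $t\ge T/2$. Then $Y^{(1)}=W$, and $u$ is a bounded, non-anticipative Lipschitz functional of $W$. The bijection $\Gamma$ maps $W+\int u$ to $Y^{(n)}$ and $W$ to $Y$. So 2) of Lemma~\ref{lem_shift} gives $\D{\mu_{Y^{(n)}}}{\mu_Y}=\frac12\E|u|_2^2$.

Let $\delta=ce^{-\lambda T}/(2\lambda)$. With positive probability, $\delta\le W\le2\delta$ on $[T/2,T]$. On this event, induction gives $0\le Y^{(j)}(t)\le2\delta e^{\lambda(t-T/2)}\le c/\lambda$ for all $j$ and all $t\ge T/2$. The truncation is therefore inactive, and a second induction gives
$$Y^{(n)}(t)-Y^{(n-1)}(t)\ge\delta\frac{(\lambda(t-T/2))^{n-1}}{(n-1)!},\qquad t\ge T/2.$$
Integrating and using $2n-1\le n^2$, we obtain $|u|_2^2\ge(2\delta^2/T)(\lambda T/2)^{2n}/(n!)^2$ on this event. \qed

\section{Proof of Lemma~\ref{lem_net}}\label{app_net}

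If $k<4$, take $\mathcal Q=\{0\}$. Otherwise let $b=2^p$ be the largest power of two not exceeding $k/2$, so $b>k/4$ and $p\ge1$.

Let $\mathcal P$ consist of the $2^{b-1}$ continuous functions on $[0,1]$ that vanish on $[0,1/b]$ and have slope $\pm1$ on each subsequent interval of length $1/b$. Given a $1$-Lipschitz function vanishing at $0$, we can choose the slopes one at a time to keep the error at most $1/b$ at every multiple of $1/b$. The error is then at most $2/b$ on $[0,1]$.

For $y\in\mathcal P$ and $0\le i<p$, define the continuous function
$$q_{y,i}(t)=\sum_{j\in i+p\mathbb Z}2^j\,y\big(\min\{2^{-j}t,1\}\big).$$
There are at most $p2^{b-1}\le2^{2b-2}\le2^{k-2}\le N$ of these, and all vanish at $0$. Given $v$ and $s>0$, choose $J\in\mathbb Z$ with $2^{J-1}<s\le2^J$. Let $i\equiv J\pmod p$, and let $y$ approximate $t\mapsto2^{-J}v(2^Jt)$ as above. On $[0,2^J]$, the term $j=J$ is within $2^{J+1}/b$ of $v$. The terms with $j\ge J+p$ vanish there, and those with $j\le J-p$ contribute at most $2^{J+1}/b$ in total. Hence $\|v-q_{y,i}\|_s\le2^{J+2}/b\le32s/k$. \qed

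\section{Proof of Proposition~\ref{prop_sing}}\label{app_sing}

List as $D_1,D_2,\dots$ the open discs in $\mathbb R^2$ with rational centers and rational radii at most $1$. With independent uniform variables $U_i$ on $[0,1]$, put
$$g(z)=1+\sum_{i\ge1}2^{-i}U_i\operatorname{dist}(z,\mathbb R^2\setminus D_i).$$
Say that $\psi$ \emph{fits} on a dyadic interval $I$ if, on every dyadic subinterval $I'\subseteq I$, its quadratic variation along the dyadic grids exists and equals $\int_{I'}g^2(t,\psi(t))\,dt$. For each $g$, the solution $Y$ almost surely fits on $[0,T]$.

Order the queries as $\psi_1,\psi_2,\dots$, and put the output last. By Fubini's theorem, it suffices to show that, almost surely with respect to $g$ and the seed, none of these paths fits on any dyadic interval.

Suppose that $\psi_j$ is the first one that does, say on $I$. It cannot agree with an earlier path on a subinterval of $I$. The finitely many closed sets $\{t\in I:\psi_j(t)=\psi_{j'}(t)\}$, $j'<j$, are therefore nowhere dense and do not cover $I$. So some disc $D_i$ meets the graph of $\psi_j$ over $I$ and misses all the earlier graphs.

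Now fix $i,j,I$, the seed, and all $U_{i'}$ with $i'\ne i$. All values of $U_i$ for which the first $j-1$ graphs miss $D_i$ produce the same answers to those queries, and hence the same $\psi_j$. If the graph of this path over $I$ meets $D_i$, then $\int_Ig^2(t,\psi_j(t))\,dt$ is strictly increasing in $U_i$. So the path fits on $I$ for at most one of those values. A countable union over $i,j,I$ finishes the proof. \qed

\medskip
The Picard iterates for this equation are outputs of schemes, because the It\^o integral of a continuous adapted process is a measurable function of the integrand's path and of $W$~\cite{Karandikar}.

\begin{thebibliography}{99}
\bibitem{ACV} N. Anari, S. Chewi and T.-D. Vuong, Fast parallel sampling under isoperimetry, \emph{COLT}, 2024.
\bibitem{Barker} A. A. Barker, Monte Carlo calculations of the radial distribution functions for a proton--electron plasma, \emph{Aust. J. Phys.} 18 (1965).
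\bibitem{BR} A. Beskos and G. O. Roberts, Exact simulation of diffusions, \emph{Ann. Appl. Probab.} 15 (2005).
\bibitem{BJL} J. Blanchet, J. Jin and H. Liu, Exact simulation of multivariate diffusions and bridges, arXiv:2610.11330.
\bibitem{CCRZ} F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang, Exact simulation of diffusions and improved algorithms for log-concave sampling, arXiv:2608.05022.
\bibitem{Dogariu} E. Dogariu, Sharp lower bounds for parallel log-concave sampling, arXiv:2611.15849.
\bibitem{DFGR} R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas, The power of online thinning in reducing discrepancy, \emph{Probab. Theory Related Fields} 174 (2019).
\bibitem{Karandikar} R. L. Karandikar, On pathwise stochastic integration, \emph{Stochastic Process. Appl.} 57 (1995).
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, \emph{Uspekhi Mat. Nauk} 14 (1959).
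\bibitem{KW} Y. Kou and Y. Wang, Lower bounds for parallel diffusion sampling, arXiv:2610.09166.
\bibitem{Lehec} J. Lehec, Representation formula for the entropy and functional inequalities, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49 (2013).
\bibitem{McShane} E. J. McShane, Extension of range of functions, \emph{Bull. Amer. Math. Soc.} 40 (1934).
\bibitem{Nem} A. Nemirovski, On parallel complexity of nonsmooth convex optimization, \emph{J. Complexity} 10 (1994).
\bibitem{NH} T. H. Ng and G. Han, Relative entropy convergence under Picard's iteration for stochastic differential equations, arXiv:1710.05277.
\bibitem{Yao} A. C. Yao, Space-time tradeoff for answering range queries, \emph{STOC}, 1982.
\bibitem{ZS} H. Zhou and M. Sugiyama, Parallel simulation for log-concave sampling and score-based diffusion models, arXiv:2412.07435.
\bibitem{ZWS} H. Zhou, B. Wang and M. Sugiyama, The adaptive complexity of parallelized log-concave sampling, \emph{ICLR}, 2025.
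\end{thebibliography}

\end{document}
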